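# EMPIRICAL LOG-OPTIMAL PORTFOLIOS WITH RANDOM WEIGHTS: THE LOSS AND THE NUMBER OF STOCKS HELD

Claude

*Autonomous unpublished manuscript*

Let the past of an i.i.d. market with integrable log returns be discounted by Dirichlet process weights of memory $t$, and let the resulting log-optimal portfolio hold $K$ stocks. We prove an exact identity connecting $K$ with the returns of this portfolio. It shows that the in-sample growth rate exceeds the true one by exactly $(EK-1)/t$ on average. It also shows that, with high probability, the loss against the optimal growth rate is $O(K/t)$, whatever the number $m$ of stocks in the market. For a record of $n$ days with bounded return ratios, a randomly perturbed version holding $k$ stocks loses $O(k\ln(n\ln m)/n)$ with high probability.

## 1. Introduction

A market of $m$ stocks is described by a random vector $\mathbf X\in(0,\infty)^m$ with distribution $\mu$, where $X_j$ is the factor by which stock $j$ multiplies capital in one day. We assume throughout that

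$$E|\ln X_j|<\infty,\qquad j=1,\dots,m. \tag{1}$$

A portfolio is a point $\mathbf b$ of the simplex $B=\{\mathbf b\ge 0:\sum_j b_j=1\}$. For a distribution $\nu$ put

$$W(\mathbf b,\nu)=\int\ln \mathbf{bx}\,\nu(d\mathbf x),\qquad W^*(\nu)=\max_{\mathbf b\in B}W(\mathbf b,\nu).$$

The maximizers are called log-optimal for $\nu$. Let $\mathbf b(\nu)$ be a measurably chosen maximizer with the fewest nonzero components, and let $K(\nu)$ be their number. Write $\mathbf b^*=\mathbf b(\mu)$. If the daily returns $\mathbf X_1,\mathbf X_2,\dots$ are i.i.d., then $W^*(\mu)$ is the best attainable growth rate, and $E[X_j/\mathbf b^*\mathbf X]\le1$ for all $j$; see [1]–[3]. The loss of a portfolio is

$$\Delta(\mathbf b)=W^*(\mu)-W(\mathbf b,\mu).$$

If $X_j$ is the value of a density $f_j$ at a random observation, then $\Delta$ is the excess Kullback–Leibler risk of the mixture $\sum b_jf_j$.

Morvai [4] proved that the portfolios $\mathbf b(\hat\mu_n)$, where $\hat\mu_n$ is the empirical distribution, attain the growth rate $W^*(\mu)$ in every stationary ergodic market satisfying (1). This leaves open what it costs to replace $\mu$ by data. The usual answers depend on the size of the market. The universal portfolio loses at most $(m-1)\ln(n+1)$ in $n$ days [5]. For correctly specified mixtures the minimax expected loss has order $m/n$ [6]. For returns bounded above and away from zero, the loss of $\mathbf b(\hat\mu_n)$ is $O(\sqrt{\ln m/n})$, and it is $O(K(\mu)\ln m/n)$ under a compatibility condition on the covariances [7].

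Our goal is to express the cost through the number of stocks that the investor actually holds, which can be observed. We show that this can be done exactly if the days are weighted at random. Section 2 proves the identity and deduces a loss bound that is free of $m$ and needs only (1). Section 3 treats a finite record. Section 4 gives a series for $W^*(\mu)$ in terms of expected numbers of stocks, and a sharp bound on these numbers for bounded returns. For the unweighted portfolio $\mathbf b(\hat\mu_n)$ we bound only the in-sample bias.

The closest earlier work is that of Jiang [8]. For gamma weights concentrated near one, a change of variables with Jacobian exponential in the support size gives there a one-sided moment inequality on a localization event. It proves that the weighted mixture estimate is sparse, even with a continuum of components. We treat finitely many components with a different, global change of variables. It gives an equality for every concentration and every positive base of the exponential. The loss bounds come from bases less than one.

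Formula (3) below is an exact form of Akaike's asymptotic correction [9]. Its Gaussian relatives are the degrees of freedom in constrained regression [10] and the Steiner formula for cones [11]. For one stock, (2) is the identity of Cifarelli and Regazzini [12].

## 2. The randomly weighted empirical log-optimal portfolio

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. with distribution $\mu$. Fix $t>0$, and let $\beta_1,\beta_2,\dots$ be i.i.d., independent of the market, with $P(1-\beta_i\le s)=s^t$ for $0\le s\le1$. Put

$$r_n=\prod_{i=1}^n(1-\beta_i),\qquad w_i=\beta_ir_{i-1},\qquad D=\sum_{i=1}^\infty w_i\delta_{\mathbf X_i}.$$

If $\mathbf X_i$ is read as the return $i$ days ago, then $D$ is a discounted empirical distribution with memory about $t$, since $Ew_i$ is proportional to $(t/(t+1))^i$. By Sethuraman [13], $D$ is a Dirichlet process with parameter $t\mu$. In particular, if $\mu$ is carried by finitely many atoms $\mathbf x_i$, then the masses $D\{\mathbf x_i\}$ are distributed as $G_i/\sum_lG_l$, where the $G_i$ are independent gamma variables with shapes $t\mu\{\mathbf x_i\}$ and scale one.

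We examine $\tilde{\mathbf b}=\mathbf b(D)$ and $K=K(D)$.

**THEOREM 1.** Assume (1).

(a) For every $\lambda>-1$,

$$E\left[(1+\lambda)^{K-1}\,e^{\lambda tW(\tilde{\mathbf b},\mu)}\left(\int(\tilde{\mathbf b}\mathbf x)^\lambda D(d\mathbf x)\right)^{-t}\right]=1. \tag{2}$$

(b) The in-sample and the true growth rates satisfy

$$E\left[W(\tilde{\mathbf b},D)-W(\tilde{\mathbf b},\mu)\right]=\frac{EK-1}{t}. \tag{3}$$

(c) We have $E\Delta(\tilde{\mathbf b})\le(EK-1)/t$, and for $0<s<1$,

$$E\left[(1-s)^{K-1}e^{st\Delta(\tilde{\mathbf b})}\right]\le1. \tag{4}$$

In particular, for $0<\delta<1$, with probability at least $1-\delta$,

$$\Delta(\tilde{\mathbf b})\le\frac{(K-1)\ln4+2\ln(1/\delta)}{t}.$$

The first two inequalities in (c) are sharp. Let $X_j=\epsilon+I_{\{J=j\}}$, where $P(J=j)=p_j>0$. As $\epsilon\to0$, the portfolio $\tilde{\mathbf b}$ tends to a Dirichlet vector $(D_j)$ with parameters $tp_j$, so $K\to m$ and $\Delta(\tilde{\mathbf b})\to\sum p_j\ln(p_j/D_j)$. Now let $p_2,\dots,p_m\to0$. Then $t$ times this sum tends in law to a sum of $m-1$ independent standard exponential variables, for which both inequalities are equalities.

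Theorem 1 also applies to an arbitrary record of positive returns, by taking $\mu=\hat\mu_n$. The case $t=n$ is the Bayesian bootstrap [14].

The next theorem concerns repeated investment. Put

$$\nu_1=\delta_{\mathbf X_1},\qquad \nu_n=(1-\beta_n)\nu_{n-1}+\beta_n\delta_{\mathbf X_n},\qquad \tilde S_n=\prod_{i=1}^n\mathbf b(\nu_i)\mathbf X_{i+1}.$$

**THEOREM 2.** In an i.i.d. market satisfying (1), almost surely $\frac1n\sum_{i=1}^nK(\nu_i)\to EK$ and

$$\lim_{n\to\infty}\frac1n\ln\tilde S_n=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\left(W^*(\nu_i)-\frac{K(\nu_i)-1}{t}\right)\ge W^*(\mu)-\frac{EK-1}{t}.$$

Thus, in the long run, each stock held beyond the first lowers the realized growth below the in-sample growth by exactly $1/t$ per day.

We need some geometry. Let $h(\mathbf x)=\max_j|\ln x_j|$, so that $|\ln\mathbf{bx}|\le h(\mathbf x)$ on $B$. As in [4], let $L$ be the smallest subspace with $\mu(L)=1$. On $L$ a portfolio acts through its orthogonal projection onto $L$. These projections form a polytope $Q$, the convex hull of the projections $\bar{\mathbf e}_j$ of the unit vectors.

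The relative interiors $F^\circ$ of the nonempty faces $F$, including $Q$ itself, partition $Q$. The normal cone

$$N(\mathbf c)=\{\mathbf u\in L:\ \mathbf u(\mathbf c'-\mathbf c)\le0\text{ for all }\mathbf c'\in Q\}$$

is the same polyhedral cone $N_F$ for all $\mathbf c\in F^\circ$, and $\dim N_F=\dim L-\dim F$. A vector in its relative interior $N_F^\circ$, viewed as a linear function, is maximized over $Q$ exactly on $F$.

Call a distribution $\nu$ on $L\cap(0,\infty)^m$ *admissible* if its support spans $L$ and $\int e^{Ch}d\nu<\infty$ for all $C$. Then $W(\cdot,\nu)$ is strictly concave on $Q$. Its maximizer $\mathbf c(\nu)$ is the unique $\mathbf c\in Q$ with

$$\mathbf u(\mathbf c,\nu):=\int\frac{\mathbf x}{\mathbf{cx}}\,\nu(d\mathbf x)\in N(\mathbf c). \tag{5}$$

Write $\mathbf u(\nu)=\mathbf u(\mathbf c(\nu),\nu)$, and let $\mathbf c(\nu)\in F^\circ$.

The number $K(\nu)$ is the least number of points $\bar{\mathbf e}_j$ whose convex hull contains $\mathbf c(\nu)$, and only points in $F$ can take part. Let $Z_F$ be the union of the convex hulls of at most $\dim F$ points $\bar{\mathbf e}_j\in F$. By Carathéodory's theorem, $K(\nu)=\dim F+1$ whenever $\mathbf c(\nu)\notin Z_F$. Call an admissible $\nu$ *regular* if $\mathbf c(\nu)\notin Z_F$ and $\mathbf u(\nu)\in N_F^\circ$.

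*Lemma 1.* Almost surely, $\sum_ir_{i-1}e^{Ch(\mathbf X_i)}<\infty$ for all $C$, and $D$ is admissible.

*Proof.* The variables $-t\ln(1-\beta_i)$ are standard exponential, so $\frac1n\ln r_n\to-1/t$. By (1), $h(\mathbf X_n)/n\to0$. Hence the series converges, and it bounds $\int e^{Ch}dD$. Every proper subspace of $L$ has probability less than one, so the span of $\mathbf X_1,\dots,\mathbf X_n$ grows until it equals $L$. ∎

*Lemma 2.* Almost surely, $D$ is regular.

*Proof.* Fix $n$ and write $D/r_n=\sum_{i\le n}\omega_i\delta_{\mathbf X_i}+D'$, where $\omega_i=w_i/r_n$. Since $\beta_i=\omega_i/(1+\omega_i+\dots+\omega_n)$, the vector $\omega$ is a diffeomorphic image of $(\beta_1,\dots,\beta_n)$. It therefore has a density and is independent of $(\mathbf X_1,\dots,\mathbf X_n,D')$.

Condition on the latter variables, and suppose that $\mathbf X_1,\dots,\mathbf X_n$ span $L$. The map $\Lambda y=\sum_{i\le n}y_i\mathbf X_i$ from $\mathbb R^n$ onto $L$ has a linear right inverse $\Lambda^+$. The function $\mathbf u(\cdot,D')$ is Lipschitz on $Q$, with constant at most $m\int e^{4h}dD'<\infty$.

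Suppose that $\mathbf c=\mathbf c(D)\in F^\circ$, and put $\mathbf u=\mathbf u(D)/r_n\in N_F$. The vector $y_i=\omega_i/\mathbf{cX}_i$ satisfies $\Lambda y=\mathbf u-\mathbf u(\mathbf c,D')$. Hence, for some $z\in\ker\Lambda$,

$$\omega_i=(\mathbf{cX}_i)\left[\Lambda^+(\mathbf u-\mathbf u(\mathbf c,D'))+z\right]_i,\qquad i\le n.$$

The right side is locally Lipschitz in $(\mathbf c,\mathbf u,z)\in F\times N_F\times\ker\Lambda$, a set of dimension $n$. If $D$ is not regular, then $\mathbf c\in Z_F$ or $\mathbf u\in N_F\setminus N_F^\circ$. The triple then lies in one of finitely many convex sets of dimension less than $n$, so $\omega$ lies in a Lebesgue null set. Take the union over $F$ and $n$. ∎

For distributions on $L\cap(0,\infty)^m$, write $\nu^{(n)}\Rightarrow\nu$ if $\nu^{(n)}\to\nu$ weakly and $\sup_n\int e^{Ch}d\nu^{(n)}<\infty$ for all $C$. In that case

$$\int f(\mathbf c,\mathbf x)\,\nu^{(n)}(d\mathbf x)\to\int f(\mathbf c,\mathbf x)\,\nu(d\mathbf x)\quad\text{uniformly in }\mathbf c\in Q \tag{6}$$

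for every continuous $f$ with $|f|\le Ce^{Ch}$. Indeed, $f$ is uniformly continuous on the compact sets where $h\le A$, and the tails are uniformly small.

*Lemma 3.* If $\nu$ is regular and $\nu^{(n)}\Rightarrow\nu$, then $\nu^{(n)}$ is admissible and $K(\nu^{(n)})=K(\nu)$ for large $n$, and $\mathbf c(\nu^{(n)})\to\mathbf c(\nu)$.

*Proof.* By (6), the second moment matrices converge to one that is positive definite on $L$, which gives admissibility. By (6) and uniqueness of the maximizer, $\mathbf c_n=\mathbf c(\nu^{(n)})\to\mathbf c(\nu)$ and $\mathbf u_n=\mathbf u(\nu^{(n)})\to\mathbf u(\nu)$.

Let $\mathbf c(\nu)\in F^\circ$. If $\bar{\mathbf e}_j\notin F$, regularity gives $\mathbf u(\nu)\bar{\mathbf e}_j<\mathbf u(\nu)\mathbf c(\nu)$, so $\mathbf u_n\bar{\mathbf e}_j<\mathbf u_n\mathbf c_n$ for large $n$. Since $\mathbf c_n$ maximizes $\mathbf u_n$ over $Q$, it follows that $\mathbf c_n\in F$. The set $F^\circ\setminus Z_F$ is open in $F$, so it eventually contains $\mathbf c_n$. ∎

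The next lemma is the main step. Let $\mathbf x_1,\dots,\mathbf x_n\in(0,\infty)^m$ span $L$. For $z\in\mathbb R^n$, let $\mathbf c_z$ maximize $\sum_ie^{z_i}\ln\mathbf{cx}_i$ over $Q$. Let $d(z)$ be the dimension of the face $F$ with $\mathbf c_z\in F^\circ$, and put $\ell(z)=(\ln\mathbf c_z\mathbf x_i)_{i\le n}$.

We use the area formula [15]: if $T$ is a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ and $g\ge0$ is Borel, then $\int g\,|\det T'|=\int\sum_{\zeta\in T^{-1}(z)}g(\zeta)\,dz$.

*Lemma 4.* For $\lambda>-1$ and Borel $f\ge0$,

$$\int_{\mathbb R^n}(1+\lambda)^{d(z)}f(z+\lambda\ell(z))\,dz=\int_{\mathbb R^n}f(z)\,dz.$$

*Proof.* Let $\Lambda y=\sum y_i\mathbf x_i$ and

$$\Omega_F=\{(\mathbf c,y):\ \mathbf c\in F^\circ,\ y\in(0,\infty)^n,\ \Lambda y\in N_F\}.$$

This set lies in the affine space $\operatorname{aff}F\times\Lambda^{-1}(\operatorname{span}N_F)$, whose factors have dimensions $\dim F$ and $n-\dim F$. For $\gamma>0$ define

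$$T_\gamma(\mathbf c,y)=(\gamma\ln\mathbf{cx}_i+\ln y_i)_{i\le n}.$$

The equation $T_\gamma(\mathbf c,y)=z$ means that $y_i=e^{z_i}(\mathbf{cx}_i)^{-\gamma}$. Then $\Lambda y$ is the gradient at $\mathbf c$ of $\sum_ie^{z_i}\varphi(\mathbf{cx}_i)$, where $\varphi'(s)=s^{-\gamma}$. This function is strictly concave on $Q$, so $\Lambda y\in N(\mathbf c)$ holds for exactly one $\mathbf c\in Q$, its maximizer. Thus $T_\gamma$ is a bijection from the disjoint union of the $\Omega_F$ onto $\mathbb R^n$.

Fix coordinates on each of the two factors. The Jacobian matrix of $T_\gamma$ is that of $T_1$ with the $\dim F$ columns belonging to $\mathbf c$ multiplied by $\gamma$. Hence

$$\int_{\mathbb R^n}f=\sum_F\gamma^{\dim F}\int_{\Omega_F}f(T_\gamma)\,|\det T_1'|. \tag{7}$$

Take $\gamma=1+\lambda$. If $z=T_1(\mathbf c,y)$ with $(\mathbf c,y)\in\Omega_F$, then $\mathbf c=\mathbf c_z$, $\dim F=d(z)$ and $T_\gamma(\mathbf c,y)=z+\lambda\ell(z)$. Changing variables by $T_1$ on the right side of (7) proves the lemma. ∎

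*Lemma 5.* If $\mu$ has finite support, then (2) and (3) hold.

*Proof.* Let $\mathbf x_1,\dots,\mathbf x_n$ be the atoms and $\alpha_i=t\mu\{\mathbf x_i\}$. Represent $D\{\mathbf x_i\}=G_i/S$, where $S=\sum G_i$. The vector $Z=(\ln G_i)$ has density

$$f(z)=\prod_i\frac{\exp(\alpha_iz_i-e^{z_i})}{\Gamma(\alpha_i)}.$$

By Lemma 2, $d(Z)=K-1$ almost surely. Lemma 4 gives

$$1=E\left[(1+\lambda)^{K-1}\frac{f(Z+\lambda\ell(Z))}{f(Z)}\right]=E\left[(1+\lambda)^{K-1}e^{\lambda tW(\tilde{\mathbf b},\mu)}e^{-S(A-1)}\right],$$

where $A=\int(\tilde{\mathbf b}\mathbf x)^\lambda dD>0$. The sum $S$ is gamma with shape $t$ and is independent of $D$, so $E[e^{-S(A-1)}\mid D]=A^{-t}$. This proves (2).

Since $K$ and the numbers $\ln\tilde{\mathbf b}\mathbf x_i$ are bounded, we may differentiate (2) at $\lambda=0$ under the expectation. This gives (3). ∎

*Proof of Theorem 1.* Let $\mathbf x^{(1)},\mathbf x^{(2)},\dots$ be a dense sequence in the support of $\mu$ in $(0,\infty)^m$. Let $\pi_n(\mathbf x)$ be the first nearest point to $\mathbf x$ among its first $n$ terms, in the metric $\max_j|\ln x_j-\ln x_j'|$. On the support, $\pi_n(\mathbf x)\to\mathbf x$ and

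$$h(\pi_n(\mathbf x))\le H(\mathbf x):=2h(\mathbf x)+h(\mathbf x^{(1)}).$$

Lemma 5 applies to the market $\pi_n(\mathbf X)$, whose weighted empirical distribution is $D^{(n)}=\sum w_i\delta_{\pi_n(\mathbf X_i)}$. By Lemma 1, $D^{(n)}\Rightarrow D$ almost surely. By Lemmas 2 and 3, $\mathbf c(D^{(n)})\to\mathbf c(D)$, and eventually $K(D^{(n)})=K$.

The integrals against $D^{(n)}$ in (2) and (3) converge by (6). The true growth rates converge by dominated convergence, with bound $H$. Hence the variables under the expectation signs converge almost surely.

In (3) these variables are dominated by the integrable variable $\int H\,dD+\int H\,d\mu$. In (2) they are dominated by a constant times $(\int e^{-|\lambda|H}dD)^{-t}$. To see that this is integrable, take simple functions $0\le H_k\uparrow H$. Apply Lemma 5, with exponent one, to a single stock with return $e^{-|\lambda|H_k(\mathbf X)}$. This gives

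$$E\left(\int e^{-|\lambda|H_k}dD\right)^{-t}=\exp\left(|\lambda|t\int H_k\,d\mu\right),$$

and monotone convergence gives a finite limit. Thus (a) and (b) follow by dominated convergence.

Since $EW(\tilde{\mathbf b},D)\ge EW(\mathbf b^*,D)=W^*(\mu)$, part (b) gives the first claim of (c).

The market $\mathbf X/\mathbf b^*\mathbf X$ satisfies (1), and this normalization changes neither the log-optimal portfolios nor $K$. Applying (2) to it with $\lambda=-s$, we get

$$E\left[(1-s)^{K-1}e^{st\Delta(\tilde{\mathbf b})}\left(\int\left(\frac{\mathbf b^*\mathbf x}{\tilde{\mathbf b}\mathbf x}\right)^sdD\right)^{-t}\right]=1.$$

By (5), $\int(\mathbf b^*\mathbf x/\tilde{\mathbf b}\mathbf x)\,dD\le1$. By Jensen's inequality the inner integral is at most one, and (4) follows. The last claim is Markov's inequality with $s=1/2$. ∎

*Proof of Theorem 2.* We use Breiman's ergodic theorem [16]: if $T$ is an ergodic measure-preserving shift, $f_n\to f$ almost surely and $E\sup_n|f_n|<\infty$, then $\frac1n\sum_{i\le n}f_i\circ T^i\to Ef$ almost surely.

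Extend $(\mathbf X_i,\beta_i)$ to a two-sided i.i.d. sequence. Shift day $n$ to the origin and number the past days backwards. Then $\nu_n$ becomes

$$\nu^{(n)}=\sum_{i<n}w_i\delta_{\mathbf X_i}+r_{n-1}\delta_{\mathbf X_n},$$

and the next return becomes an independent vector $\mathbf X'$. By Lemma 1, $\nu^{(n)}\Rightarrow D$. By Lemmas 2 and 3 and (6), almost surely

$$K(\nu^{(n)})\to K,\qquad W^*(\nu^{(n)})\to W(\tilde{\mathbf b},D),\qquad \ln\mathbf b(\nu^{(n)})\mathbf X'\to\ln\tilde{\mathbf b}\mathbf X'.$$

These sequences are dominated by $m$, $\sum_ir_{i-1}h(\mathbf X_i)$ and $h(\mathbf X')$, which are integrable. So the three time averages tend to $EK$, $EW(\tilde{\mathbf b},D)$ and $EW(\tilde{\mathbf b},\mu)$. Now apply parts (b) and (c) of Theorem 1. ∎

## 3. Portfolio selection from a finite record

The distribution $D$ involves infinitely many days, although their weights decrease exponentially. We now discard all but $n$ of them, and mask the omission by a small random perturbation.

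Suppose that $m\ge2$ and that, for a known $R$,

$$\max_jX_j\le R\min_jX_j\quad\text{a.s.} \tag{8}$$

Put

$$\theta=n\ln(2m),\qquad t=\frac{n}{2\ln(5R^2\theta)}.$$

Let $q_1,\dots,q_m$ be independent of each other and of everything else, with density $\rho(s)=\theta s^{\theta-1}I_{\{0<s<1\}}$. We examine the selector

$$\mathbf a_n=\arg\max_{\mathbf a\ge0}\left(\sum_{i=1}^nw_i\ln\mathbf{aX}_i-\mathbf{qa}\right),\qquad \tilde{\mathbf b}_n=\frac{\mathbf a_n}{\|\mathbf a_n\|_1}.$$

It requires one concave maximization. Let $k(\mathbf a)$ be the number of nonzero components of $\mathbf a$.

**THEOREM 3.** In an i.i.d. market satisfying (1) and (8), for $0<\delta<1$, with probability at least $1-\delta-e^{-n/6}$,

$$\Delta(\tilde{\mathbf b}_n)\le\frac{4\ln\big(5R^2n\ln(2m)\big)}{n}\left(k(\tilde{\mathbf b}_n)+\ln\frac1\delta\right).$$

The investor can compute the right side. It compares $\tilde{\mathbf b}_n$ with the best portfolio of all $m$ stocks and needs no condition on the covariances, yet $m$ appears explicitly only through $\ln\ln m$. This does not contradict minimax lower bounds, since in a difficult market the selector will hold many stocks. The comparison of densities in the proof follows the idea of objective perturbation in differential privacy [17].

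Let $\nu$ be a nonzero finite measure on vectors satisfying (8), with $\int h\,d\nu<\infty$. Let $\mathbf a^\nu$ maximize $\int\ln\mathbf{ax}\,d\nu-\mathbf{qa}$ over $\mathbf a\ge0$. A maximizer exists, because the objective tends to $-\infty$ at zero and at infinity. Define $\mathbf u(\mathbf a,\nu)$ by the integral in (5), and for a nonempty set $J$ of stocks put

$$M_J(\mathbf a,\nu)=\left(\int\frac{x_jx_l}{(\mathbf{ax})^2}\,d\nu\right)_{j,l\in J}.$$

*Lemma 6.* The maximizer $\mathbf a^\nu$ is almost surely unique. On the set of vectors with support $J$, its law has Lebesgue density

$$p_\nu(\mathbf a)=\det M_J(\mathbf a,\nu)\prod_{j\in J}\rho(u_j(\mathbf a,\nu))\prod_{j\notin J}P\big(q_j\ge u_j(\mathbf a,\nu)\big).$$

*Proof.* The maximal value is a finite convex function of $\mathbf q\in(0,\infty)^m$, and the negative of every maximizer is a subgradient. Such a function is differentiable almost everywhere, which gives uniqueness.

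A vector $\mathbf a$ with support $J$ is a maximizer if and only if $q_j=u_j(\mathbf a,\nu)$ for $j\in J$ and $q_j\ge u_j(\mathbf a,\nu)$ for $j\notin J$. The equalities define a map $(\mathbf a,(q_j)_{j\notin J})\mapsto\mathbf q$ whose absolute Jacobian determinant is $\det M_J$. Almost every $\mathbf q$ has at most one preimage satisfying the inequalities. Apply the area formula and integrate out $q_j$, $j\notin J$. ∎

*Lemma 7.* Let $A_n=\{r_n\le1/(5R^2\theta)\}$. If $\psi\ge0$ is Borel and invariant under positive scaling, then

$$E\left[I_{A_n}(2/e)^{k(\mathbf a_n)}\psi(\mathbf a_n)\right]\le E\psi(\mathbf a^D).$$

*Proof.* Condition on the market and the weights, and suppose that $A_n$ occurs. Let $\nu=\sum_{i\le n}w_i\delta_{\mathbf X_i}$, so that $\mathbf a_n=\mathbf a^\nu$, and put $\kappa=1+1/(4\theta)$.

By (8), $\|\mathbf a\|_1x_j/\mathbf{ax}\in[1/R,R]$. Since $\theta>1$, we have $r_n\le1/5$, and so

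$$u_j(\mathbf a,\nu)\le u_j(\mathbf a,D)\le\left(1+\frac{R^2r_n}{1-r_n}\right)u_j(\mathbf a,\nu)\le\kappa\,u_j(\mathbf a,\nu).$$

By homogeneity,

$$\kappa^{-1}u_j(\mathbf a,\nu)\le u_j(\kappa\mathbf a,D)\le u_j(\mathbf a,\nu),\qquad M_J(\kappa\mathbf a,D)\succeq\kappa^{-2}M_J(\mathbf a,\nu).$$

Also $\rho(s')\ge\kappa^{1-\theta}\rho(s)$ whenever $s/\kappa\le s'\le s$. With $k=|J|$, Lemma 6 shows that the density of $\mathbf a^D/\kappa$ at $\mathbf a$ is

$$\kappa^kp_D(\kappa\mathbf a)\ge\kappa^{k-2k+(1-\theta)k}p_\nu(\mathbf a)=\kappa^{-\theta k}p_\nu(\mathbf a)\ge(2/e)^kp_\nu(\mathbf a),$$

because $\kappa^\theta\le e^{1/4}<e/2$. Integrate against $\psi$ and sum over $J$. ∎

*Proof of Theorem 3.* Extend $\Delta$ by $\Delta(\mathbf a)=\Delta(\mathbf a/\|\mathbf a\|_1)$, and put $q_0=\min_jq_j$.

Condition on $\mathbf q$. The optimality conditions give $\mathbf{qa}^D=1$. Hence the substitution $b_j=q_ja_j$ identifies the maximizers $\mathbf a^D$ with the log-optimal portfolios of the weighted sample in the market with returns $X_j/q_j$. By uniqueness, the number $K$ of Theorem 1 for that market equals $k(\mathbf a^D)$ almost surely.

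The optimal growth rate of that market is at least $W^*(\mu)$, and $\|\mathbf a^D\|_1\le1/q_0$. Therefore the loss there is at least $\Delta(\mathbf a^D)+\ln q_0$. Inequality (4) with $s=1/2$ gives

$$E\left[2^{-k(\mathbf a^D)}e^{t\Delta(\mathbf a^D)/2}\right]\le\tfrac12Eq_0^{-t/2}.$$

Since $q_j^\theta$ is uniform, $Eq_0^{-\theta/2}\le2m$. As $t\le\theta$, Jensen's inequality gives

$$Eq_0^{-t/2}\le(2m)^{t/\theta}=e^{t/n}\le e^{1/(2\ln5)}<2.$$

Lemma 7 with $\psi(\mathbf a)=2^{-k(\mathbf a)}e^{t\Delta(\mathbf a)/2}$ now yields

$$E\left[I_{A_n}\exp\left(\tfrac t2\Delta(\tilde{\mathbf b}_n)-k(\tilde{\mathbf b}_n)\right)\right]\le1.$$

Finally, $-t\ln r_n$ is gamma with shape $n$, and $A_n=\{-t\ln r_n\ge n/2\}$. Chernoff's bound gives $P(A_n^c)\le e^{n/2}2^{-n}\le e^{-n/6}$. The theorem follows from Markov's inequality. ∎

## 4. The expected number of stocks

Let $G_1,G_2,\dots$ be independent standard exponential variables, independent of the market. Let

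$$\tilde\mu_n=\frac{\sum_{i\le n}G_i\delta_{\mathbf X_i}}{\sum_{i\le n}G_i}$$

be the Bayesian bootstrap of $n$ days, and put $K_n=K(\tilde\mu_n)$.

**THEOREM 4.** In an i.i.d. market satisfying (1), for every $n\ge1$,

$$0\le EW^*(\hat\mu_n)-W^*(\mu)\le EW^*(\tilde\mu_n)-W^*(\mu)=\sum_{l>n}\frac{EK_l-1}{l(l-1)}.$$

In particular,

$$W^*(\mu)=E\ln\max_jX_j-\sum_{l=2}^\infty\frac{EK_l-1}{l(l-1)}. \tag{9}$$

So the value of knowing each day's best stock in advance is determined by the numbers $EK_l$ alone. Also, the expected in-sample log-wealth of the unweighted portfolio $\mathbf b(\hat\mu_n)$ exceeds that of $\mathbf b^*$ by at most $\sup_{l>n}EK_l-1$. In the limiting case of a horse race, $K_l$ is the number of distinct winners, and (9) becomes the known expression of entropy through the species accumulation curve [18].

*Proof.* Put $U_n=EW^*(\tilde\mu_n)$ and $\Psi_n(g)=\max_{\mathbf b}\sum_{i\le n}g_i\ln\mathbf{bX}_i$. The sum $\sum_{i\le n}G_i$ is independent of $\tilde\mu_n$, so $E\Psi_n(G)=nU_n$.

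For fixed returns, $\Psi_n$ is convex and Lipschitz. At a positive $g$, all maximizers give the same numbers $\ln\mathbf{bX}_i$, and these are the partial derivatives of $\Psi_n$. For a Lipschitz function $\phi$, integration by parts gives $E\phi(G_n)-\phi(0)=E\phi'(G_n)$; a deletion identity of this kind is also used in [19]. Apply it to the last argument of $\Psi_n$. For $n\ge2$, by symmetry,

$$nU_n-(n-1)U_{n-1}=E\ln\mathbf b(\tilde\mu_n)\mathbf X_n=EW(\mathbf b(\tilde\mu_n),\hat\mu_n).$$

Given the returns, $\tilde\mu_n$ is a Dirichlet process with parameter $n\hat\mu_n$. By (3), the right side equals $U_n-(EK_n-1)/n$. Hence

$$U_{n-1}-U_n=\frac{EK_n-1}{n(n-1)}.$$

Let $\mathbf Y_i=\mathbf X_i/\mathbf b^*\mathbf X_i$. Using $\ln y\le y-1$, $EY_{ij}\le1$ and the law of large numbers in $L^1$, we get

$$0\le U_n-W^*(\mu)=\frac1nE\max_{\mathbf b}\sum_{i\le n}G_i\ln\mathbf{bY}_i\le\sum_{j=1}^mE\left|\frac1n\sum_{i\le n}G_i(Y_{ij}-EY_{ij})\right|\to0.$$

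Summing the differences proves the equality, and $n=1$ gives (9). The two inequalities follow from the convexity of $W^*$, since $\hat\mu_n$ has mean $\mu$ and is the conditional mean of $\tilde\mu_n$ given the returns. ∎

Identity (3) can also be read from right to left. It then limits diversification, whatever the true log-optimal portfolio and the correlations may be.

**THEOREM 5.** Assume (1), and let $K=K(D)$ as in Section 2. Suppose that for some positive measurable function $V$, for example a market index, the relative returns $\xi_j=X_j/V(\mathbf X)-1$ satisfy $|\xi_j|\le\sigma<1$ and $E\xi_j^2\le v$ for all $j$. Then

$$EK\le1+\frac{1+\sigma}{1-\sigma}\left(\sqrt{2tv\ln m}+\sigma\ln m\right).$$

The constant 2 under the root cannot be lowered.

*Proof.* Dividing the returns by $V$ does not change $K$, so assume that $V=1$. The approximation in the proof of Theorem 1 preserves the bound $\sigma$, and both $EK$ and the second moments converge along it. We may therefore assume that $\mu$ has finite support.

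Take $G_i$ and $\alpha_i$ as in Lemma 5, and let $\boldsymbol\xi_i$ be the relative returns at the $i$th atom. Since $\sum G_i$ has mean $t$ and is independent of $D$, (3) becomes

$$EK-1=E\sum_i(G_i-\alpha_i)\ln(1+\tilde{\mathbf b}\boldsymbol\xi_i). \tag{10}$$

For $0<s<1/\sigma$ and either sign, the gamma moment generating function gives

$$\ln E\exp\left(\pm s\sum_i(G_i-\alpha_i)\xi_{ij}\right)\le\frac{tvs^2}{2(1-\sigma s)}.$$

Bounding a maximum of exponentials by their sum and optimizing over $s$, we obtain

$$E\max_j\left(\pm\sum_i(G_i-\alpha_i)\xi_{ij}\right)\le\tau:=\sqrt{2tv\ln m}+\sigma\ln m.$$

Write $\ln(1+y)=y+\phi(y)$. The linear part contributes at most $\tau$ to (10). On $[-\sigma,\sigma]$ the function $\phi$ is Lipschitz with constant $C=\sigma/(1-\sigma)$.

The contraction inequality [20, Theorem 11.6] states that, for independent symmetric integrable $\eta_i$ and a $C$-Lipschitz $\phi$ with $\phi(0)=0$, we have $E\sup_y\sum\eta_i\phi(y_i)\le C\,E\sup_y\sum\eta_iy_i$ over any bounded set of vectors $y$. (Condition on the $|\eta_i|$ to reduce to random signs.) With an independent copy $G'$ of $G$, the contribution of $\phi$ is therefore at most

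$$E\sup_{\mathbf b}\sum_i(G_i-G_i')\phi(\mathbf b\boldsymbol\xi_i)\le C\,E\max_j\sum_i(G_i-G_i')\xi_{ij}\le2C\tau.$$

Since $1+2C=(1+\sigma)/(1-\sigma)$, the bound follows.

For sharpness, let the $\xi_j$ be independent and equal to $\pm\sigma$ with equal probabilities, where $\sigma^2=v=1/t$. Then $W(\mathbf b,\mu)\le0$ for all $\mathbf b$, so (3) gives

$$EK-1\ge E\max_j\sum_iG_i\ln(1+\xi_{ij}).$$

As $t\to\infty$, these $m$ sums have bounded second moments and converge jointly to independent normal variables with mean $-1/2$ and variance one. The expected maximum of the latter is asymptotic to $\sqrt{2\ln m}$ as $m\to\infty$. ∎
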